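# The price of an unknown gain in zero-bit watermarking under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Furon's framework for zero-bit watermarking, the embedder computes a direction from the host, and an unknown gain then sets the amplitude. The Hermite and sinusoidal schemes of this framework are less efficient than dirty paper methods tuned to a known gain, by a factor $e$ for a flat host. We show that this loss is exactly the price of not knowing the gain. The host is white Gaussian or flat, the attack is white Gaussian noise of known power, and efficiency is measured by the Kullback–Leibler divergence per unit of energy. An arbitrary scheme can exceed the best Hermite (or sinusoidal) efficiency by a fixed margin on only a bounded number of octaves of the gain. This number depends neither on the scheme nor on the length of the content. Hence the best efficiency that can be guaranteed over a range of gains tends to Furon's value as the range widens. For every finite ratio between the extreme gains, a layered construction does strictly better, by an explicit amount.

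## I. Introduction

Furon [1] derived zero-bit watermarking schemes by maximizing the Pitman efficacy, a criterion which only sees infinitesimal amplitudes. Under Gaussian noise of power $\sigma^2$, the best of his sinusoidal schemes for a flat host has efficiency $1/(e\sigma^2)$. A detector which knows the host achieves $1/\sigma^2$, and Costa's theorem [2] suggests that a blind detector should do as well. One may therefore suspect that the factor $e$ is an artefact of the criterion and of its regularity conditions.

This article shows that the factor comes from another assumption of [1]: the direction of the watermark is chosen before its gain is known. Let $\eta_R$ be the best efficiency that one scheme, of any length, can guarantee on an interval of gains $[k_0,Rk_0]$. Efficiency is defined through the divergence in Section II. For a flat host we prove
$$\sigma^2\eta_1=1,\qquad \sigma^2\eta_R\ge\frac1{e-R^{-0.394}},\qquad \lim_{R\to\infty}\sigma^2\eta_R=\frac1e .$$
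For a white Gaussian host of unit variance, $\eta_R$ tends to $\max_{\ell\ge1}\ell(1+\sigma^2)^{-\ell}$, the best efficiency in the polynomial family of [1]. Our main result is the converse behind these limits (Proposition 3). It assumes no smoothness, no block structure and no asymptotic normality.

### A. Practical motivation

The amplitude that a content tolerates depends on its masking properties, which is why [1] leaves the gain unspecified. The same situation arises with learned watermarks, whose strength is adjusted after the encoder and the detector have been trained [3]. In both cases one direction has to serve at several amplitudes.

### B. Theoretical motivation

Later work on zero-bit watermarking turned to error exponents under a fixed distortion. Merhav and Sabbag [4] and Comesaña, Merhav and Barni [5] found optimal schemes for detectors based on second-order statistics. Furon [6], [7] compared such schemes with bounds derived from Costa's argument. At low power, Liu and Viswanath [8] removed the cost of the host by selecting the most favourable of many orthogonal carriers. A selection among carriers also appears in Broken Arrows [9]. Section III applies this idea to the schemes of [1] and superposes it over many scales.

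Dirty paper coding with uncertain channel coefficients has been studied as a compound channel [10], [11]. We know of no earlier converse which singles out the efficiencies of [1] among all schemes. A Taylor expansion at gain zero cannot give one, because its range of validity depends on the scheme and may miss all the gains of interest.

Our proof borrows Eldan's decomposition of a measure by Gaussian observations [12], in the form given by El Alaoui and Montanari [13]. It also uses the relations between information and estimation of [14], [15]. The new step is a chaos expansion, modelled on the iterated Clark–Ocone formula, which survives both conditioning and displacement of the host (Section V).

## II. Model and notation

Logarithms are natural. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|X\|=(\mathrm E|X|^2)^{1/2}$. The host is Gaussian until Section VI-D.

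### A. At the embedder

The host is $S\sim\mathcal N(0,I_n)$. A *scheme* consists of a length $n$, a key $K$ independent of $S$, and a random vector $w\in\mathbb R^n$ with $\|w\|\le1$. The direction $w$ may depend on $(S,K)$ in any way, but not on the gain $k>0$. The watermarked content is $S+kw$. In the notation of [1], $k=\theta\sqrt n$.

### B. At the detector

We use the fixed DNR attack of [1, Sect. VI-B]. The detector knows $K$ and $\sigma>0$, and receives
$$r=\gamma(S+kw+\sigma Z),\qquad \gamma^2=\rho=\frac1{1+\sigma^2},$$
where $Z\sim\mathcal N(0,I_n)$ is independent of $(S,K,w)$. Hypothesis $\mathcal H_0$ is $k=0$, under which $r$ is standard Gaussian.

### C. Efficiency at a finite gain

Let $D(k)$ be the divergence of the law of $r$ given $K$ from $\mathcal N(0,I_n)$, averaged over $K$. The *efficiency at gain $k$* is
$$\eta(k)=2D(k)/k^2 .$$
By data processing, the power $P_p$ and the false alarm probability $P_{fa}$ of any test, even one which knows $k$, satisfy
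$$P_p\log(1/P_{fa})\le D(k)+\log2. \tag{1}$$
Revealing $(S,w)$ to the detector shows that $\eta(k)\le1/\sigma^2$. We shall compare
$$\eta_R=\sup_{\text{schemes},\ k_0>0}\ \inf_{k_0\le k\le Rk_0}\eta(k)\qquad\text{and}\qquad \eta^\star=\max_{\ell=1,2,\dots}\ell\rho^\ell .$$
By [1, Prop. 3], $\ell\rho^\ell$ is the efficiency of the Hermite scheme of degree $\ell$.

## III. Improvement on a bounded range of gains

### A. One block

Let $f$ be the normalized Hermite polynomial of degree $\ell$. Put $\lambda=\sqrt\ell$ and $q=\gamma^\ell$. For a host sample $s$, a noise sample $z$ and any real $x$,
$$\mathrm Ef(s)=0,\quad \mathrm Ef(s)^2=1,\quad \mathrm Ef'(s)^2=\lambda^2,\quad \mathrm Ef(\gamma(x+\sigma z))=qf(x). \tag{2}$$
On a block of $L$ samples, let $F(x)=L^{-1/2}\sum_if(x_i)$. To spend a fraction $p$ of the energy there, take $w_i=\sqrt{p/L}\,f'(S_i)/\lambda$.

As $L\to\infty$, Taylor's formula and the law of large numbers give $|w|^2\to p$ in mean, and
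$$F(S+kw)-F(S)\to k\lambda\sqrt p$$
in probability. Given $S$, the statistic $F(r)$ has mean $qF(S+kw)$, and its variance tends to $1-q^2$ in probability. These limits are uniform for bounded $k$.

### B. Several layers

Fix a probability measure $\pi=\sum_{j=1}^Jp_j\delta_{x_j}$ on $(0,\infty)$. Layer $j$ consists of $n_j=\lceil e^{\beta_j^2/2}\rceil$ blocks, where
$$\beta_j=\frac q{1-q}\,\lambda\sqrt{p_j}\,x_jk_0 .$$
All blocks are disjoint. In layer $j$, the embedder spends the fraction $p_j$ on the block with the largest $F(S)$. The detector computes the largest value $F_j$ of $F(r)$ in each layer, and then
$$\Theta=\sum_j\Big(\tfrac12(F_j)_+^2-\log n_j\Big)_+ .$$
Neither operation uses $k$. We let $L\to\infty$ first and $k_0\to\infty$ afterwards. In the first limit the number of blocks is fixed, so Section III-A applies to the selected blocks. In particular $\|w\|\to1$, and normalizing $w$ has no effect in the limit.

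Under $\mathcal H_0$, the block statistics become independent standard Gaussian variables. By the union bound, each term of $\Theta$ then exceeds $x$ with probability at most $e^{-x}$. A threshold $ck_0^2$ therefore gives $\log(1/P_{fa})\ge(c-o(1))k_0^2$.

At gain $k=zk_0$ with $1\le z\le R$, the selected block of layer $j$ has $F(S)=\beta_j+o_P(k_0)$. Hence $F_j\ge q(\beta_j+k\lambda\sqrt{p_j})-o_P(k_0)$. Factoring the difference of squares, we get
$$\Theta\ge\frac{\lambda^2q^2k^2}2\int\psi(x/z)\,\pi(dx)-o_P(k_0^2),\qquad \psi(y)=(1-y)_+\Big(1+\frac{1+q}{1-q}\,y\Big),$$
uniformly in $z$. A threshold slightly below the main term gives a power tending to one. By (1),
$$\eta_R\ge\lambda^2q^2\min_{1\le z\le R}\int\psi(x/z)\,\pi(dx). \tag{3}$$
By continuity, (3) holds for every probability measure $\pi$ with compact support in $(0,\infty)$.

### C. Choice of the layers

Consider the measure
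$$(1-q^2)\,\delta_{q/(1+q)}+q^2(1-q)\,x^{q-2}\,\mathbf 1_{[1,R]}(x)\,dx .$$
Its mass is $1-q^2R^{q-1}$. For $1\le z\le R$, the atom contributes $1-q^2(1-1/z)^2$ to the integral of $\psi(x/z)$, and the density contributes $q^2(1-1/z)^2$. The sum is one. Normalizing this measure and inserting it in (3) proves the following.

**Proposition 1.** *For the Gaussian host and every $R\ge1$,*
$$\eta_R\ \ge\ \max_{\ell\ge1}\frac{\ell\gamma^{2\ell}}{1-\gamma^{2\ell}R^{\gamma^\ell-1}}\ >\ \eta^\star .$$

The case $R=\ell=1$ gives $\eta_1=1/\sigma^2$ and is the construction of [8].

## IV. Predicting the direction of the watermark

The converse is proved by contradiction. Until Section VI-C, we consider a sequence of schemes indexed by $\nu$, each with a bounded $w$ and a distinguished gain $k$. Limits and the symbols $O$, $o$ refer to $\nu\to\infty$. Nothing is assumed about the behaviour of $n$ or $k$. The word *fixed* means independent of $\nu$, and $X\approx X'$ means $\|X-X'\|\to0$.

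### A. Side information

A *feature* is a finite-dimensional random vector or matrix $a$, bounded for each $\nu$, with $\|a\|=O(1)$. An *observation* of $a$ at level $s\ge0$ is
$$U_s(a)=\sqrt s\,a+\xi,$$
where $\xi$ is a new standard Gaussian noise, independent of everything defined before. Its *cost* is $s\|a\|^2$.

A *side information* $V$ consists of $K$ and a fixed number of observations, with total cost $c(V)$. It is *cheap* if $c(V)=O(k^2)$, and *negligible* if $c(V)=o(k^2)$. An *extension* of $V$ appends new observations. By the chain rule, the appended observations carry at most half their cost in information about previously defined variables, even conditionally on other such variables.

### B. Brownian representation

Let $(B_t)_{t\le1}$ be a Brownian motion with $B_1=S$, whose bridge is independent of $(S,K,w)$. For $0\le\kappa\le k$, put
$$Y_t=B_t+t\kappa w .$$
For $\kappa=k$, the pair $(K,Y_\rho)$ has the law of $(K,\sqrt\rho\,r)$.

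A variable has *horizon* $T$ if it is a function of $w$, $K$, the noises $\xi$ and $(B_t)_{t\ge T}$. Horizons are always fixed. Given all variables of horizon $T$, the process $(Y_t)_{t\le T}$ is a Brownian bridge.

Let $a$ and $V$ have horizon $T$, and let $t<T$. For variables of horizon $T$, conditioning on $\mathcal G_t=\sigma(V,\,Y_{t'}:t'\le t)$ is the same as conditioning on $(Y_t,V)$. Define
$$v_t=\mathrm E[a|\mathcal G_t],\qquad C_t=\mathrm{Cov}(a|\mathcal G_t),\qquad A_t=\frac{\mathrm{Cov}(a,Y_T|\mathcal G_t)}{T-t},$$
$$u_t=\frac{\mathrm E[Y_T-Y_t|\mathcal G_t]}{T-t},\qquad H_t=\frac{\mathrm{Cov}(Y_T|\mathcal G_t)-(T-t)I}{(T-t)^2}.$$
The *predicted energy* is $m_a^V(t,\kappa)=\|v_t\|^2$. We omit $\kappa$ when it is zero. Let $\Phi(t,\kappa)$ be the average divergence of the law of $Y_t$ given $V$ from $\mathcal N(0,tI)$.

We need the following standard facts (see Appendix A). The innovation $\tilde Y_t=Y_t-\int_0^tu_{t'}dt'$ is a $\mathcal G$-Brownian motion, and $dv_t=A_t\,d\tilde Y_t$. Moreover,
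$$\partial_tm_a^V=\|A_t\|^2,\qquad \partial_s\,m_a^{(V,U_s(a))}=\|C_t\|^2, \tag{4}$$
where the last covariance is computed given $(V,U_s(a))$. Finally, $\Phi$ is nondecreasing in $t$, and
$$\Phi(t,\kappa)\le\frac{c(V)}2+\frac{\kappa^2}{2(T-t)},\qquad \int_0^t\|H_{t'}\|^2dt'\le\|u_t\|^2\le\frac{4(c(V)+\kappa^2)}{(T-t)^2}. \tag{5}$$

We shall use the following *substitution* several times. Let $t\le t_0<t_1$, with $t_0$ and $t_1$ fixed, and write
$$Y_t=\frac t{t_1}B_{t_1}+t\kappa w+\Big(B_t-\frac t{t_1}B_{t_1}\Big). \tag{6}$$
The last term is Gaussian with variance $t(t_1-t)/t_1$, and it is independent of all variables of horizon $t_1$. In an expectation involving only $Y_t$ and such variables, it may be replaced by a new noise. Then $Y_t$ becomes a function of $B_{t_1}$ and of an observation of $w$ of cost at most $k^2/(t_1-t_0)$.

### C. Saturation

Let $a$ be a feature and $W$ a negligible side information, both of horizon $T$. A fixed $t\in(0,T)$ is a *saturation time* if
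$$m_a^V(t)-m_a^W(t)\to0\quad\text{for every cheap extension $V$ of $W$.}$$
Equivalently, $\mathrm E[a|B_t,V]\approx\mathrm E[a|B_t,W]$. The pair $(a,W)$ is *saturated* if its saturation times are dense in $(0,T)$. This property passes to subsequences and to negligible extensions of $W$ of horizon $T$.

If $(a,W)$ is saturated and a cheap extension $V$ has horizon $T''\le T$, then
$$\int_0^{T''}\big(m_a^V(t)-m_a^W(t)\big)\,dt\to0. \tag{7}$$
Indeed, both functions are bounded and nondecreasing, and their difference tends to zero on a dense set.

To check that $t$ is a saturation time, it suffices to test the extensions $(W,U_{ck^2}(a))$ for every fixed $c$. To see this, condition throughout on $(B_t,W)$, let $V$ be any cheap extension, and write $\mathrm{mmse}$ for the minimum mean square error on $a$. By [14], the derivative of $I(a;U_s(a))$ in $s$ is half the mmse, which is nonincreasing in $s$. Thus
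$$\frac s2\,\mathrm{mmse}(U_s)\le I(a;U_s)\le I(a;V)+I(a;U_s|V)\le O(k^2)+\frac s2\,\mathrm{mmse}(V).$$
With $s=ck^2$, this reads $m_a^V(t)\le m_a^{(W,U_s(a))}(t)+O(1)/c$. The claim follows on letting $c\to\infty$.

### D. Choice of the gain

Suppose that the $\nu$-th scheme comes with gains $k_0,\dots,k_{2\nu^2}$, each at least twice the previous one. Enumerate the rationals of $(0,1)$ as $t_1,t_2,\dots$, and put
$$G(s)=\sum_{i\ge1}2^{-i}\,m_w^{(K,U_s(w))}(t_i).$$
This function is nondecreasing, with values in $[0,1]$. Hence, for some $j<\nu$, it increases by at most $1/\nu$ between $k_{2\nu j}^2$ and $k_{2\nu(j+1)}^2$. Choose $k=k_{2\nu j+\nu}$. Then
$$G(4^\nu k^2)-G(4^{-\nu}k^2)\le1/\nu .$$
Set $W_0=(K,U_{4^{-\nu}k^2}(w))$, which is negligible. Two observations of $w$ are equivalent to one observation at the sum of their levels. By Section IV-C, every rational is a saturation time. Therefore, *for this choice of $k$, the pair $(w,W_0)$ is saturated with horizon $1$*.

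## V. The derivative of a saturated feature

Saturation concerns the unmarked path $B$. We need to know that the marked path $Y$ predicts $w$ equally well. This could fail if many hosts, pushed in unrelated directions, arrived at the same place. We exclude this by expanding the prediction in iterated stochastic integrals whose integrands hardly react to a displacement of size $k$.

In this section, $(a,W)$ is saturated with horizon $T$. We fix times $0<\tau<T_0<T_1<T_2<T$, where $T_2$ is a saturation time.

### A. Removing the large singular values

Take $\kappa=0$. By (7),
$$\delta=\frac1\nu+\int_0^T\Big(m_a^{(W,U_{k^2}(a))}(t)-m_a^W(t)\Big)dt\to0 .$$
By (4), for large $\nu$ there is a level $s\le\sqrt\delta\,k^2$ such that the negligible extension $W'=(W,U_s(a))$ satisfies
$$\int_0^T\|C_t\|^2dt\le\sqrt\delta/k^2 . \tag{8}$$
For the rest of Section V, the symbols $v$, $A$, $C$, $H$ without superscript refer to $(a,W')$ and $\kappa=0$. Put $\zeta=\delta^{1/8}/k$, so that $\zeta k\to0$.

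Let $\Sigma=\mathrm{Cov}(B_T|\mathcal G_t)=(T-t)I+(T-t)^2H_t$. The joint covariance of $a$ and $B_T$ is positive semidefinite. Hence $(T-t)A_t=C_t^{1/2}\,\Gamma\,\Sigma^{1/2}$ for some contraction $\Gamma$.

Let $\Pi$ project on the eigenspaces of $H_t$ with eigenvalues larger than $1$. Then $\Sigma\preceq2H_t$ on the range of $\Pi$, and $\Sigma\preceq2I$ on its orthogonal complement. Hölder's inequality for Schatten norms gives
$$(T-t)^2|A_t\Pi|^2\le2|C_t||H_t|,\qquad (T-t)^4|A_t(I-\Pi)|_4^4\le4|C_t|^2,$$
where $|\cdot|_4^4$ is the sum of the fourth powers of the singular values.

Let $\hat A_t$ be $A_t(I-\Pi)$ with its singular values larger than $\zeta$ set to zero. The part removed has squared norm at most $\zeta^{-2}|A_t(I-\Pi)|_4^4$. By (5), (8) and the Cauchy–Schwarz inequality,
$$|\hat A_t|_{op}\le\zeta,\qquad \int_0^{T_2}\|A_t-\hat A_t\|^2dt=O(\delta^{1/4})\to0. \tag{9}$$
For an interval $J\subset[0,T_2]$, let $\hat A_J$ be the average of $\hat A_t$ over $J$. By (4), $\|\hat A_J\|=O(1)$ when $J$ is fixed.

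### B. An integration by parts formula

Fix $t_0<t_1<t_2\le T_2$, where $t_2$ is a saturation time, and put $J=[t_1,t_2]$. Let $V$ be a cheap extension of $W'$ with horizon larger than $t_2$. A superscript $V$ marks the quantities of Section IV-B for $(a,V)$ and the gain $\kappa$. We claim that
$$\mathrm E\langle A_t^V,M\rangle=\mathrm E\langle\hat A_J,M\rangle+o(1)\,(1+\|M\|), \tag{10}$$
uniformly over $t\le t_0$, over $\kappa\le k$, and over matrices $M$ which are functions of $(Y_t,V)$ with $|M|_{op}\le2\zeta$.

By scaling, it suffices to treat arbitrary sequences $(t,\kappa,M)$ with $\|M\|\le1$. The conditional mean of a Brownian bridge is linear in time, so
$$\mathrm E\langle A_t^V,M\rangle=\frac1{t_2-t_1}\,\mathrm E\big\langle a-v_t^V,\ M(Y_{t_2}-Y_{t_1})\big\rangle .$$
The contribution of $v_t^V$ is $-\mathrm E\langle v_t^V,Mu_t^V\rangle$, which is $O(\zeta k)$ by (5). Replacing the increment of $Y$ by that of $B$ changes the remaining term by $\kappa\,\mathrm E\langle a,Mw\rangle=O(\zeta k)$. It remains to prove
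$$\mathrm E\langle a,M(B_{t_2}-B_{t_1})\rangle=(t_2-t_1)\,\mathrm E\langle\hat A_J,M\rangle+o(1). \tag{11}$$

Both sides of (11) involve only $Y_t$ and variables of horizon $t_1$. By substitution (6), we may assume that $M$ is a function of $(B_{t_1},V^+)$, where $V^+$ is a cheap extension of $V$ with the same horizon.

Let $B^+$ be the innovation of $B$ given $V^+$, and $\tilde B$ its innovation given $W'$. By (5), the processes $B$, $B^+$ and $\tilde B$ differ on $J$ by drifts of mean energy $O(k^2)$. They are therefore interchangeable against integrands of operator norm $O(\zeta)$. In particular,
$$M(B_{t_2}-B_{t_1})\approx\int_JM\,dB^+,$$
and this vector is bounded in mean square.

On the left side of (11), we may replace $a$ by $\mathrm E[a|B_{t_2},V^+]$. By saturation at $t_2$ and by (9),
$$\mathrm E[a|B_{t_2},V^+]\approx v_{t_2}=v_{t_1}+\int_JA\,d\tilde B\approx v_{t_1}+\int_J\hat A\,dB^+ .$$
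The Itô isometry in the filtration of $(V^+,B)$ now gives (11), and hence (10).

### C. Definition of the derivative

For $t\le T_0$, let
$$\alpha_t=\mathrm E[\hat A_{[T_1,T_2]}\,|\,B_t,W'] .$$
This is a martingale, with $|\alpha_t|_{op}\le\zeta$ and $\|\alpha_t\|=O(1)$. Apply (10) with $V=W'$, $\kappa=0$, $J=[T_1,T_2]$ and $M_t=\hat A_t-\alpha_t$. We obtain
$$\mathrm E\langle A_t-\alpha_t,M_t\rangle=o(1)(1+\|M_t\|).$$
By (9), the number $x=\int_0^{T_0}\|M_t\|^2dt$ then satisfies $x\le o(1)(1+\sqrt x)$. Thus $x\to0$, and
$$\int_0^{T_0}\big(\|\hat A_t-\alpha_t\|^2+\|A_t-\alpha_t\|^2\big)dt\to0. \tag{12}$$

By Helly's theorem, we pass to a subsequence along which the nondecreasing functions $\|\alpha_t\|^2$ converge pointwise. Choose a continuity point $T'\in(\tau,T_0)$ of the limit. The *derivative* of $a$ is the feature $a'=\alpha_{T'}$, which has horizon $T'$. For $t<T'$ we have $m_{a'}^{W'}(t)=\|\alpha_t\|^2$.

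We now show that $(a',W')$ is saturated. Let $t\in(0,T')$ be a continuity point of the same limit. For a fixed $c$, put
$$V=(W',U_{ck^2}(a')),\qquad M=\mathrm E[a'|B_t,V]-\alpha_t .$$
For a small $h>0$, take intervals $J\subset(t,t+h)$ and $J'\subset(T'-h,T')$ whose right ends are saturation times of $a$. The left side of (10) does not depend on the interval. Hence
$$\mathrm E\langle\hat A_{J'}-\hat A_J,M\rangle\to0 .$$
By (12) and the orthogonality of martingale increments, $\limsup\|\hat A_J-\alpha_t\|$ and $\limsup\|\hat A_{J'}-a'\|$ tend to zero with $h$. Therefore
$$\|M\|^2=\mathrm E\langle a'-\alpha_t,M\rangle\to0 .$$
By Section IV-C, $t$ is a saturation time of $(a',W')$. Such points are dense in $(0,T')$.

### D. Prediction from the marked path

Let $V$ be a cheap extension of $W'$ with horizon $T''\in(\tau,T']$. Fix $J=[t_1,t_2]\subset(\tau,T'')$, where $t_2$ is a saturation time of $a$. Take any sequences $t\le\tau$ and $\kappa\le k$, and put $M=\mathrm E[a'|Y_t,V]$.

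After substitution (6), $M$ is a function of $(B_{t_1},V^+)$. So, for every $t'\in J$,
$$\|M\|^2=\mathrm E\langle a',M\rangle=\mathrm E\big\langle\mathrm E[a'|B_{t'},V^+],M\big\rangle .$$
We average over $t'\in J$, and use (7) for $a'$ together with (12). This gives $\|M\|^2=\mathrm E\langle\hat A_J,M\rangle+o(1)$. By (10),
$$\|A_t^V\|^2\ge2\,\mathrm E\langle A_t^V,M\rangle-\|M\|^2=m_{a'}^V(t,\kappa)-o(1), \tag{13}$$
uniformly in $t\le\tau$.

We now integrate the first identity of (4), using (12) for $W'$ and (13) for $V$. Since $m_a^V(0,\kappa)\ge m_a^{W'}(0)$, this section has proved the following.

**Proposition 2.** *Let $(a,W)$ be saturated with horizon $T$, and fix $\tau\in(0,T)$. Along a subsequence, there are a negligible extension $W'$ of $W$ with horizon $T$, and a feature $a'$, such that $(a',W')$ is saturated with some horizon $T'\in(\tau,T)$. For every $t\le\tau$,*
$$m_a^{W'}(t)=m_a^{W'}(0)+\int_0^tm_{a'}^{W'}(t')\,dt'+o(1). \tag{14}$$
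*Moreover, for every cheap extension $V$ of $W'$ with horizon larger than $\tau$, and every sequence $\kappa\in[0,k]$,*
$$m_a^V(t,\kappa)\ge m_a^{W'}(0)+\int_0^tm_{a'}^V(t',\kappa)\,dt'-o(1). \tag{15}$$

## VI. The converse

Assume that $(w,W_0)$ is saturated with horizon $1$, and fix $\tau\in(\rho,1)$.

### A. The predicted energy is a power series

Put $a_0=w$ and apply Proposition 2 repeatedly, with $a_{j+1}=a_j'$ and $W_{j+1}=W_j'$. All horizons stay larger than $\tau$. Along a diagonal subsequence, $m_{a_j}^{W_{j+1}}$ converges pointwise on $[0,\tau]$ to a function $\mu_j\ge0$, for every $j$. By (14) and (7),
$$\mu_j(t)=\mu_j(0)+\int_0^t\mu_{j+1}(t')\,dt' .$$
Thus $\mu=\mu_0$ is smooth and all its derivatives are nonnegative. By Bernstein's theorem [18, Ch. IV], such a function equals its Taylor series at $0$ on $[0,\tau)$. Since $\mu\le1$,
$$\mu(t)=\sum_{j\ge0}c_jt^j,\qquad c_j=\frac{\mu_j(0)}{j!}\ge0,\qquad \sum_jc_j\tau^j\le1. \tag{16}$$

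Fix an integer $d\ge1$. Put $\Delta_d=\sum_{j\ge d}c_j\tau^j$ and $V_s=(W_d,U_s(w))$. We claim that, for every fixed $t<\tau$,
$$\mu(t)-\Delta_d-o(1)\le m_w^{V_s}(t,\kappa)\le\mu(t)+o(1), \tag{17}$$
uniformly in $\kappa\le k$ and $s\le k^2$.

For the lower bound, take arbitrary sequences $(\kappa,s)$ and apply (15) to $a_0,\dots,a_{d-1}$ with $V=V_s$. Fatou's lemma and $m_{a_d}^{V_s}\ge0$ show that the lower limit is at least $\sum_{j<d}c_jt^j$.

For the upper bound, take a saturation time $t_1\in(t,\tau)$. Substitution (6) gives $m_w^{V_s}(t,\kappa)\le\mu(t_1)+o(1)$, and we let $t_1$ decrease to $t$.

### B. Second derivative with respect to the gain

Take $a=w$ and $V=V_s$ in Section IV-B. Appendix B shows that
$$\partial_\kappa\Phi=t\,\mathrm E\langle w,u_t\rangle,\qquad \partial_\kappa^2\Phi=t\|v_t\|^2+t^2\,\mathrm E\,\mathrm{tr}(A_t^2)+t^2\,\mathrm E\,\mathrm{tr}(H_tC_t). \tag{18}$$
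In particular,
$$\partial_\kappa^2\Phi\le t\|v_t\|^2+t^2\|A_t\|^2+\|H_t\|\,\|C_t\| . \tag{19}$$
Conditioning increases the average divergence, and $\Phi$ is nondecreasing in $t$. So, for $\rho\le t<\tau$,
$$D(k)\le\Phi(t,k)=\Phi(t,0)+k\,\partial_\kappa\Phi(t,0)+\int_0^k(k-\kappa)\,\partial_\kappa^2\Phi(t,\kappa)\,d\kappa . \tag{20}$$

Fix $b\in(0,1)$ and $0<h<(\tau-\rho)/2$. We average (20) over $t\in[\rho,\rho+h]$ and $s\in[0,bk^2]$, and denote this average by a bar. Below, $c$ stands for constants which depend only on $\tau-\rho$.

For large $\nu$ we have $c(V_s)\le2bk^2$. By (5) and (18), the first two terms of (20) add up to at most $c\sqrt b\,k^2$. By (4), (5) and (17), uniformly in $\kappa\le k$,
$$\overline{\|v_t\|^2}\le\mu(\rho+h)+o(1),\qquad \overline{\|A_t\|^2}\le\frac{\mu(\rho+h)-\mu(\rho)+\Delta_d}h+o(1),$$
$$\overline{\|H_t\|^2}\le\frac{ck^2}h,\qquad \overline{\|C_t\|^2}\le\frac{\Delta_d+o(1)}{bk^2}.$$
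Inserting these bounds in (19) and (20) yields
$$\limsup\eta(k)\le(\rho+h)\mu(\rho+h)+(\rho+h)^2\,\frac{\mu(\rho+h)-\mu(\rho)+\Delta_d}h+c\sqrt b+c\sqrt{\frac{\Delta_d}{bh}} .$$
Let $d\to\infty$, and then $b,h\to0$. By (16), along our subsequence,
$$\limsup\eta(k)\le\rho\mu(\rho)+\rho^2\mu'(\rho)=\sum_{j\ge0}(j+1)c_j\rho^{j+1}\le\max_{\ell\ge1}\ell\rho^\ell\tau^{1-\ell}. \tag{21}$$

### C. Synthesis

Fix $\varepsilon>0$, and call a gain *exceptional* for a scheme if $\eta(k)>\eta^\star+\varepsilon$. Suppose that, for every $\nu$, some scheme has $2\nu^2+1$ exceptional gains, each at least twice the previous one.

The divergence is lower semicontinuous. These finitely many gains therefore stay exceptional when $w$ is replaced by $w\mathbf 1_{\{|w|\le x\}}$ with $x$ large, so we may take $w$ bounded. Section IV-D selects one of them, $k$, for which $(w,W_0)$ is saturated. For $\tau$ close to $1$, the right side of (21) is smaller than $\eta^\star+\varepsilon$. This is a contradiction.

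Hence such families of exceptional gains have bounded size. Every exceptional gain lies within a factor $2$ of a member of a maximal family. Together with Proposition 1, this gives our main result.

**Proposition 3.** *Let the host be white Gaussian, and let $\sigma>0$ and $\varepsilon>0$. There is an integer $N(\sigma,\varepsilon)$ such that, for every scheme of any length, the set*
$$\Big\{k>0:\ \eta(k)>\max_{\ell\ge1}\ell(1+\sigma^2)^{-\ell}+\varepsilon\Big\}$$
*is covered by $N(\sigma,\varepsilon)$ intervals of the form $[x,2x]$. Consequently, $\lim_{R\to\infty}\eta_R=\eta^\star$.*

### D. The flat host

We model a flat host by the uniform law on a torus $\mathbb R^n/\Lambda$, where the lattice $\Lambda$ is part of the scheme. The detector receives $S+kw+\sigma Z$ modulo $\Lambda$, and $D(k)$ is the average divergence from the uniform law. The bound $\eta(k)\le1/\sigma^2$ still holds.

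For any $\beta>0$, we can write $S=S_0+\beta S_1$ modulo $\Lambda$, where $S_0$ is uniform, $S_1$ is standard Gaussian, and $S_0$, $S_1$, $K$ are independent. Give the detector $S_0$ and the unreduced vector $\beta S_1+kw+\sigma Z$. This can only increase the divergence.

The result is a scheme for the Gaussian host $S_1$, with key $(K,S_0)$, gain $k/\beta$ and noise level $\sigma/\beta$. By Proposition 3, outside a bounded number of octaves,
$$\eta(k)\le\max_{\ell\ge1}\frac\ell{\beta^2}\Big(1+\frac{\sigma^2}{\beta^2}\Big)^{-\ell}+\frac\varepsilon2 .$$
The maximum tends to $1/(e\sigma^2)$ as $\beta\to\infty$.

In the other direction, take $\Lambda=(2\pi/\lambda)\mathbb Z^n$ and the sinusoidal solution $f(x)=\sqrt2\cos(\lambda x)$. It satisfies (2) with $\gamma=1$ and $q=e^{-\lambda^2\sigma^2/2}$, so Section III applies unchanged. We have proved the following.

**Proposition 4.** *Let the host be flat, and let $\sigma>0$ and $\varepsilon>0$. For every scheme, the gains at which $\eta(k)>1/(e\sigma^2)+\varepsilon$ are covered by a number of octaves which depends only on $\sigma$ and $\varepsilon$. Moreover, for every $R\ge1$,*
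$$\sigma^2\eta_R\ge\sup_{0<q<1}\frac{2q^2\log(1/q)}{1-q^2R^{q-1}} .$$
*In particular, $\sigma^2\eta_1=1$ and $\lim_{R\to\infty}\sigma^2\eta_R=1/e$.*

The choice $q=e^{-1/2}$ gives the bound quoted in the introduction. For a range of 20 dB, that is $R=10$, the choice $q=e^{-1/4}$ gives $\sigma^2\eta_R>0.47$, against $1/e\approx0.37$.

## VII. Conditions, limitations, and an extension

### A. Conditions

The host is white Gaussian or flat. The noise is white Gaussian, has a known power, and acts under both hypotheses. The gain is a scalar on which the direction does not depend. The only other constraint on the embedder is its mean energy, so the converse covers lattice schemes, random codebooks and randomized embedders.

### B. Limitations

The proof by contradiction gives no value for $N(\sigma,\varepsilon)$. Proposition 1 shows that it must grow at least like $\log(1/\varepsilon)$. We do not determine $\eta_R$ for $1<R<\infty$, and the layers of Section III are not claimed to be optimal. They also require very long contents.

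The converse bounds the false alarm probability through (1). It is thus aimed at tests whose power is close to one, and it does not describe the whole ROC curve.

### C. Extension to error exponents

Take one scheme for each length $n$, and fix the amplitude per sample $\theta=k/\sqrt n$. Put
$$E(\theta)=\liminf_{n\to\infty}\frac1nD_n(\theta\sqrt n).$$
By (1), tests whose power tends to one satisfy $\liminf n^{-1}\log(1/P_{fa})\le E(\theta)$.

Suppose that $2E(\theta)/\theta^2>\eta^\star+\varepsilon$ for arbitrarily small $\theta$. Choose $N(\sigma,\varepsilon)+1$ such amplitudes, with successive ratios larger than $2$. For large $n$, the corresponding gains are all exceptional for the $n$-th scheme, which contradicts Proposition 3. The flat case follows in the same way from Proposition 4.

**Proposition 5.** *For every sequence of schemes whose directions do not depend on $\theta$, the quantity $\limsup_{\theta\to0}2E(\theta)/\theta^2$ is at most $\eta^\star$ for the Gaussian host, and at most $1/(e\sigma^2)$ for the flat host.*

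The efficiencies of [1] are therefore not exceeded when the length tends to infinity before the amplitude tends to zero.

## VIII. Conclusion

Under Gaussian noise, the room for improving the schemes of [1] depends on how well the gain is known. With a known gain, the efficiency of a non-blind detector is reached. With a gain known up to a finite ratio, layered selection still improves on the best of these schemes. As the ratio grows, every guaranteed improvement vanishes, whatever the embedder and the length. The best Hermite and sinusoidal efficiencies are thus the limiting minimax values of the model in which they were first derived.

## Appendix A. Filtering identities

By Bayes' formula, conditioning on $Y_t=y$ tilts the law of $(a,Y_T)$ given $V$ by the factor
$$\exp\Big(\frac{\langle y,Y_T\rangle}{T-t}-\frac{t|Y_T|^2}{2T(T-t)}\Big).$$
Let $p$ be the density of $Y_t$ given $V$, let $\phi_t$ be that of $\mathcal N(0,tI)$, and put $g=\log(p/\phi_t)$. Differentiation in $y$ gives
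$$u_t=\nabla g,\qquad H_t=\nabla^2g,\qquad A_t=\nabla v_t .$$

The innovation theorem [17, Thm. 7.12] states that $\tilde Y$ is a Brownian motion. Both $v$ and $u$ are martingales, the second by the bridge property. Itô's formula then gives $dv=A\,d\tilde Y$ and $du=H\,d\tilde Y$. This proves the first identity of (4), and the bound $\int_0^t\|H_{t'}\|^2dt'\le\|u_t\|^2$. The second identity of (4) is [13, Eq. (2.25)], applied conditionally on $(Y_t,V)$.

Föllmer's entropy formula (see [16]) reads
$$\Phi(t,\kappa)=\frac12\int_0^t\|u_{t'}\|^2dt' .$$

To bound $\Phi$, write (6) with $t_1=T$. Compare the law of $(V,B_T,w,Y_t)$ with a reference law in which $V$ and $B_T$ are independent, $w$ has the same conditional law, and the shift $t\kappa w$ is omitted. By the chain rule, the divergence between them is
$$I(V;B_T)+\frac{tT\kappa^2\|w\|^2}{2(T-t)} .$$
Under the reference law, $Y_t$ is $\mathcal N(0,tI)$ and independent of $V$. Data processing gives the first bound of (5). Since $\|u_t\|$ is nondecreasing,
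$$\|u_t\|^2\le\frac4{T-t}\,\Phi\Big(\frac{t+T}2,\kappa\Big),$$
which gives the last one.

## Appendix B. Derivatives of the divergence

Formula (18) is a form of the Hessian computations of [15]. We derive it directly, conditionally on $V$.

The density $p$ is a Gaussian convolution of a law with finite moments of all orders, and $w$ is bounded. The functions $g$, $v_t$ and their derivatives grow at most polynomially in $y$. This justifies the differentiations and integrations by parts below.

Since $\partial_\kappa Y_t=tw$, we have $\partial_\kappa p=-t\,\mathrm{div}(p\,v_t)$. Therefore
$$\partial_\kappa\Phi=\int g\,\partial_\kappa p=t\,\mathrm E\langle w,u_t\rangle,$$
$$\partial_\kappa^2\Phi=\int g\,\partial_\kappa^2p+\int\frac{(\partial_\kappa p)^2}p=t^2\,\mathrm E\langle w,H_tw\rangle+t^2\,\mathrm E\big(\mathrm{div}\,v_t+\langle v_t,\nabla\log p\rangle\big)^2 .$$
Two integrations by parts turn the last expectation into
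$$\mathrm E\big[\mathrm{tr}(A_t^2)-\langle v_t,(\nabla^2\log p)\,v_t\rangle\big].$$
Finally, $\nabla^2\log p=H_t-I/t$, and
$$\mathrm E\langle w,H_tw\rangle=\mathrm E\langle v_t,H_tv_t\rangle+\mathrm E\,\mathrm{tr}(H_tC_t).$$
Adding the terms and averaging over $V$ gives (18).
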